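# Repeated extreme eigenvalues correct entrywise outliers in randomly oriented covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many gross errors can be removed from a $p\times p$ covariance estimate by combining Huber's loss with a penalty that fuses eigenvalues. We assume that the largest and the smallest eigenvalue of the true matrix each have multiplicity at least $m$, where $m$ exceeds a constant multiple of $\sqrt p\log p$, and that the corresponding eigenvectors are uniformly distributed. The rank, the eigenvalue gaps and the rest of the matrix are unrestricted. Let $k$ be a small constant multiple of $m/\log(ep/m)$. An adversary may overwrite the diagonal and $k^2$ other entries, at most $k$ in each row. We prove that, with high probability, a convex version of the *RCover* criterion with cut-off zero returns the matrix exactly, up to a multiple of the identity. Under additional noise, its entrywise $L_1$ error is at most a constant times that of the noise. If $2m\le p-2$, no method has such a guarantee for $k$ of larger order. When $m$ is proportional to $p$, a constant fraction of every row of a full-rank matrix can thus be corrected.

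**Keywords and phrases:** Eigenvalue multiplicity, ES-algorithm, Huber function, Null space property, Robust matrix recovery.

## 1. INTRODUCTION

A large covariance matrix is often modeled as having a few distinct eigenvalues, each repeated many times. Huang and Lee (2016) built two estimators on this idea. *Cover* penalizes the gaps between consecutive eigenvalues (see also Tyler and Yi, 2020), and *RCover* pairs that penalty with an entrywise Huber loss. Their theory treats *Cover* with $p$ fixed. It leaves open whether repeated eigenvalues help to remove outliers when $p$ is large, and if so, how many. An eigenvalue of multiplicity $m$ imposes about $m^2/2$ equations on the entries, so redundancy is available. However, the equations are nonlinear and involve an unknown eigenspace.

Much of the robust literature concerns outlying observations (e.g., Chen et al., 2018). Here the outliers are entries of the matrix. They arise when pairs of variables are measured separately, or when a group of variables shares a disturbance. The usual remedy assumes low rank. An incoherent matrix of rank $r$ can be recovered from order $p/r$ adversarial errors per row (Hsu et al., 2011; Netrapalli et al., 2014; see also Chandrasekaran et al., 2011). A constant fraction is allowed if the errors are randomly located and $r$ is at most of order $p/\log^2p$ (Candès et al., 2011).

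The closest earlier work is that of Candogan and Chandrasekaran (2019), who correct sparse errors in an adjacency matrix by using its known spectrum. For vertex-transitive graphs with a bounded number of distinct eigenvalues, they allow order $p/m_*$ errors per row, where $m_*$ is the second highest multiplicity. When two eigenvalues have multiplicity proportional to $p$, both $p/r$ and $p/m_*$ are bounded.

We show that order $p$ errors per row can be corrected in that case, provided that the two eigenvalues are the extreme ones and their eigenspaces are uniformly distributed. More generally, for multiplicities $m\ge C\sqrt p\log p$ we determine, up to a constant factor, the corruption level at which uniformly stable recovery is possible. The method is a convex form of *RCover*. It requires a lower bound on the two multiplicities, but no knowledge of the eigenvalues or eigenspaces.

Section 2 gives the criterion, an algorithm and the main results. Section 3 studies how sparse matrices act on two random eigenspaces, and Section 4 uses this to complete the proof. Section 5 discusses limitations.

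## 2. COVARIANCE ESTIMATION WITH ENTRYWISE OUTLIERS

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. For symmetric matrices, let
$$\|X\|_1=\sum_{i,j}|X_{ij}|,\qquad |X|_1=\sum_{i\ne j}|X_{ij}|,\qquad d(X,\Sigma)=\min_{a\in\mathbb R}\|X-\Sigma-aI\|_1 .$$
Spectral positive and negative parts are denoted by $X_+$ and $X_-$, so that $X=X_+-X_-$ and $|X|=X_++X_-$. A *frame* is a matrix with orthonormal columns. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 A convex robust criterion

Let $V=(V_1,V_2)$ be a $p\times2m$ frame split into two blocks of $m$ columns. Define
$$\mathcal M(V)=\{\Sigma=\Sigma':\ \Sigma V_1=\lambda_{\max}(\Sigma)V_1,\ \ \Sigma V_2=\lambda_{\min}(\Sigma)V_2\}.$$
For example, let $\Sigma=U\Lambda U'$, where $U$ is Haar distributed and both extreme eigenvalues of the fixed matrix $\Lambda$ have multiplicity at least $m$. Then $\Sigma\in\mathcal M(V)$ for a uniformly distributed $V$.

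A symmetric set of off-diagonal positions is *$k$-admissible* if it has at most $k$ positions in each row and at most $k^2$ in total. A symmetric matrix is $k$-admissible if its off-diagonal support is. Its diagonal is unrestricted. We observe
$$S=\Sigma+O+W,\tag{1}$$
where $O$ is a $k$-admissible matrix of outliers of any size, and $W$ is symmetric noise. Both may depend on $\Sigma$.

Let $\rho_\eta(x)=x^2/(2\eta)$ for $|x|\le\eta$ and $\rho_\eta(x)=|x|-\eta/2$ otherwise, with $\rho_0(x)=|x|$. The estimate $\hat\Sigma$ is any symmetric minimizer of
$$F_\eta(X)=\sum_{i\ne j}\rho_\eta(S_{ij}-X_{ij})+\tau\{\lambda_{\max}(X)-\lambda_{\min}(X)\}.\tag{2}$$
The penalty is the sum of all consecutive eigenvalue gaps. It is the untruncated case $\tau_2=\infty$ of Huang and Lee's penalty. They apply the Huber loss to a rectangular matrix, whereas we apply it to the off-diagonal covariance entries. The function $F_\eta$ is invariant under adding a multiple of $I$ and is coercive modulo such multiples, so a minimizer exists.

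### 2.2 An algorithm for minimizing (2)

For $\eta>0$, the ES-algorithm of Oh et al. (2007), on which *RCover* is based, repeats two steps.

1. Form $\tilde S=X+\psi_\eta(S-X)$, where $\psi_\eta$ clips off-diagonal entries to $[-\eta,\eta]$ and sets the diagonal to zero.
2. Replace $X$ by the minimizer over symmetric $Z$ of $\frac12\|\tilde S-Z\|_F^2+\eta\tau\{\lambda_{\max}(Z)-\lambda_{\min}(Z)\}$.

Step 2 keeps the eigenvectors of $\tilde S$ and clips its eigenvalues $\tilde\lambda_i$ to $[b,a]$, where $\sum_i(\tilde\lambda_i-a)_+=\sum_i(b-\tilde\lambda_i)_+=\eta\tau$. If $b>a$, all eigenvalues are replaced by their mean.

This is the proximal gradient method with step $\eta$. By Beck and Teboulle (2009, Lemma 2.3), its iterates satisfy
$$2\eta\{F_\eta(X_{t+1})-F_\eta(Z)\}\le\|X_t-Z\|_F^2-\|X_{t+1}-Z\|_F^2$$
for every symmetric $Z$. Taking $Z=X_t$ shows that the objective does not increase. Summing then gives
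$$F_\eta(X_T)-F_\eta(Z)\le\|X_0-Z\|_F^2/(2\eta T).\tag{3}$$

### 2.3 Theoretical properties

Put
$$\mu=\frac{m}{\log(ep/m)},\qquad \gamma=\frac{p\mu}{\sqrt m}.$$

**Theorem 1.** *There are absolute constants $c_0,c_1,c_2,C_0,C_1>0$ with the following property. Suppose that $2m\le p$, $\mu\ge C_1\sqrt p$, $k\le c_0\mu$ and $\tau=c_1\gamma$, and that $V$ is uniformly distributed. With probability at least $1-2e^{-c_2m}$,*
$$d(X,\Sigma)\le C_0\{F_\eta(X)-F_\eta(\Sigma)+2|W|_1+\eta p^2/2\}\tag{4}$$
*simultaneously for all $\Sigma\in\mathcal M(V)$, all $S$ of the form (1), all $\eta\ge0$ and all symmetric $X$. In particular,*
$$d(\hat\Sigma,\Sigma)\le C_0\{2|W|_1+\eta p^2/2\}.$$
*If $W=0$ and $\eta=0$, the minimizers of (2) are exactly the matrices $\Sigma+aI$.*

The proof rests on the following null space property, which is established in Section 4. For symmetric $H$, let
$$\Delta(H)=\lambda_{\max}(V_1'HV_1)-\lambda_{\min}(V_2'HV_2).$$

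**Proposition 1.** *Suppose that $2m\le p$, $\mu\ge C_1\sqrt p$ and $V$ is uniform. With probability at least $1-2e^{-c_2m}$, every symmetric $H$, with $h=|H|_1$ and $\Delta=\Delta(H)$, satisfies*

(i) $\gamma\Delta\ge-C_2h$;

(ii) $\sum_{(i,j)\in\Omega}|H_{ij}|\le C_2\sqrt{k/\mu}\,(h+\gamma\Delta_+)$ *for every $k$ and every $k$-admissible $\Omega$;*

(iii) $d(H,0)\le C_2(h+\gamma\Delta_+)$.

*Here $C_2\ge1$ is an absolute constant.*

*Proof of Theorem 1.* Let $H=X-\Sigma$, and let $\Omega$ be the off-diagonal support of $O$. Restricting the quadratic form of $X$ to the ranges of $V_1$ and $V_2$ shows that the penalty at $X$ exceeds that at $\Sigma$ by at least $\tau\Delta$. Since $|x|-\eta/2\le\rho_\eta(x)\le|x|$, the expression in braces in (4) is at least
$$|O-H|_1-|O|_1+\tau\Delta\ \ge\ h-2\sum_{\Omega}|H_{ij}|+\tau\Delta .$$
Take $c_1=1/(4C_2)$. Then (i) gives $\tau\Delta\ge c_1\gamma\Delta_+-h/4$. Take $c_0$ with $2C_2\sqrt{c_0}\le c_1/2$. By (ii), the last display is at least $(c_1/2)(h+\gamma\Delta_+)$. Now (iii) gives (4). □

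The multiple of $I$ cannot be identified if the whole diagonal is corrupted. If at most $p/4$ diagonal entries of $O$ are nonzero, let $\hat a$ be a median of the numbers $S_{ii}-\hat\Sigma_{ii}$. At least $p/4$ uncorrupted values lie weakly on each side of $\hat a$. Hence, if $a$ attains $d(\hat\Sigma,\Sigma)$, then $p|\hat a+a|/4\le d(\hat\Sigma,\Sigma)+\sum_i|W_{ii}|$. It follows that
$$\|\hat\Sigma+\hat aI-\Sigma\|_1\le5\,d(\hat\Sigma,\Sigma)+4\sum_i|W_{ii}|.$$

In the next two corollaries, the assumptions of Theorem 1 hold, $V$ is a fixed frame for which its conclusion holds, and $\Sigma\in\mathcal M(V)$.

**Corollary 1.** *Let $Y_i=X_i+Z_i$, $i=1,\dots,n$, be independent and identically distributed, where $X_i\sim N(0,\Sigma)$, $Z_i$ is independent of $X_i$, and $\max_j\mathbb EY_{ij}^4\le\sigma^4$. Let $S$ be obtained from $n^{-1}\sum_iY_iY_i'$ by symmetrically overwriting some entries. Suppose that the off-diagonal positions that are overwritten, or at which $\mathbb EZ_1Z_1'$ is nonzero, form a $k$-admissible set. If $\eta\le\sigma^2/\sqrt n$, then*
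$$p^{-2}\,\mathbb E\,d(\hat\Sigma,\Sigma)\le3C_0\sigma^2/\sqrt n .$$

*Proof.* Model (1) holds with $W=n^{-1}\sum_iY_iY_i'-\mathbb EY_1Y_1'$, and $\mathbb E|W_{ij}|\le\sigma^2/\sqrt n$. □

For instance, the variables may fall into unknown groups of size at most $k^2/p$, each with its own independent centered disturbance. Every observation may be affected, yet the resulting bias is removed.

**Corollary 2.** *Let $e_0>0$ satisfy $e_0\ge d(X^{(0)},\Sigma)$, and put $e_l=2^{-l}e_0$. Obtain $X^{(l+1)}$ from $X^{(l)}$ by $\lceil9C_0^2p^2\rceil$ iterations of the algorithm with $\eta=e_l/(3C_0p^2)$. Then $d(X^{(l)},\Sigma)\le e_l$ whenever $e_l\ge6C_0|W|_1$.*

*Proof.* Use induction on $l$. Apply (3) with the matrix $Z=\Sigma+aI$ attaining $d(X^{(l)},\Sigma)$, and insert the result into (4). If $e_{l+1}\ge6C_0|W|_1$, the optimization, noise and cut-off terms each contribute at most $e_l/6$. □

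Thus the error bound is halved by every $O(p^2)$ eigendecompositions until it reaches the noise level.

We next show that the order of $k$ in Theorem 1, including the logarithm, cannot be improved. Call an estimator *$A$-stable* if $|\hat\Sigma(S)-\Sigma|_1\le A|W|_1$ for all positive definite $\Sigma\in\mathcal M(V)$ and all $S$ of the form (1). Theorem 1 with $\eta=0$ supplies a $2C_0$-stable estimator.

**Theorem 2.** *Let $2m\le p-2$ and $\mu\ge1$. Let $V$ be any frame, which the estimator may know.*

(a) *If $k\ge2m+2$, no estimator always recovers the off-diagonal entries, even when $W=0$.*

(b) *For each $A\ge1$ there is a constant $C_A$, depending only on $A$, such that no estimator is $A$-stable when $k\ge C_A\mu$.*

*Proof.* For a nonzero $x\in\ker V'$, the matrices
$$\Sigma_0=2I+V_1V_1'-V_2V_2',\qquad \Sigma_1=\Sigma_0+xx'/(2\|x\|^2)$$
are positive definite members of $\mathcal M(V)$. The vectors in $\ker V'$ supported on the first $2m+2$ coordinates form a space of dimension at least two. One of them has at least two nonzero coordinates, and this proves (a).

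For (b) we use the volume argument of compressed sensing (Do Ba et al., 2010). Put $\epsilon=1/(8A)$, $j=\lceil D\mu\rceil$ and $C_A=22D$, where $D\ge4$ is chosen below. By (a) we may assume $k<p$, so that $11j\le k<p$.

There are at least $(p/4j)^{j/2}$ subsets of $\{1,\dots,p\}$ of size $j$ whose pairwise intersections have size less than $j/2$ (Foucart and Rauhut, 2013, Lemma 10.12). Also,
$$\log\frac{p}{4j}\ge\max\Big\{1,\ \log\frac{ep}m-\log(8eD)\Big\}\ge\frac{\log(ep/m)}{1+\log(8eD)}.$$
For $D$ large in terms of $A$, the number of subsets therefore exceeds $(1+2/\epsilon)^{2m}$.

The indicators of these subsets, divided by $j$, map into the unit ball of the $2m$-dimensional quotient $\ell_1^p/\ker V'$. Two of them, $u$ and $v$, must be within $\epsilon$ in the quotient. Hence some $x\in\ker V'$ satisfies $\|x-(u-v)\|_1\le\epsilon$. Since $\|u-v\|_1\ge1$,
$$|xx'|_1\ge\|x\|_1(\|x\|_1-\|x\|_\infty)\ge\|x\|_1(1-2\epsilon-1/j)\ge\|x\|_1/2 .$$
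Let $T$ be the support of $u-v$, so $|T|\le k$. The absolute entries of $xx'$ outside $T\times T$ sum to at most $2\epsilon\|x\|_1$. Thus $\Sigma_1=\Sigma_0+O+W$, where $O$ is $k$-admissible and $|\Sigma_1-\Sigma_0|_1>A|W|_1$. On input $S=\Sigma_1$, an $A$-stable estimator must return the off-diagonal entries of $\Sigma_1$. It then violates stability at $\Sigma_0$. □

Incoherence cannot replace the randomness of $V$. Take $2m$ columns of a Hadamard matrix of order $p/2$, repeat each row twice, and normalize. All entries of this frame are $\pm p^{-1/2}$, but $(1,-1,0,\dots,0)'\in\ker V'$. By the argument for (a), even one corrupted off-diagonal pair cannot be corrected.

## 3. SPARSE MATRICES ON TWO RANDOM EIGENSPACES

In this section $K$ is an integer with $\sqrt p\le K\le p$, and $r=\lceil K\log(ep/K)\rceil$. Let $\mathcal T_K$ be the set of $K$-admissible matrices with trace zero. Define
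$$B_j(N)=(p/m)V_j'NV_j,\qquad j=1,2.$$

**Proposition 2.** *There is an absolute constant $\theta>0$ such that the following holds if $4m\le p$, $r\le\theta m$ and $V$ is uniform. With probability at least $1-2e^{-cm}$, every $N\in\mathcal T_K$ satisfies*
$$\|B_j(N)\|_F\le3\|N\|_F,\qquad|\operatorname{tr}B_j(N)|\le\frac{\sqrt m}{100}\|N\|_F\qquad(j=1,2),\tag{5}$$
$$\|B_1(N)_+\|_F+\|B_2(N)_-\|_F\ge\tfrac14\|N\|_F.\tag{6}$$

This is a signed form of the restricted isometry property (Candès and Tao, 2005). Dasarathy et al. (2013) studied the recovery of row-sparse matrices from two-sided compressions by known binary matrices. Here $V$ is unknown, and the penalty responds only to increases on the top eigenspace and decreases on the bottom one. This is why (6) involves signs.

We assume the hypotheses of Proposition 2 for the rest of the section. Since $\theta$ is small, $m$ and $p$ are large. Suprema over $N$ run over $N\in\mathcal T_K$ with $\|N\|_F\le1$. Gaussian matrices have independent standard normal entries, and $w(\mathcal X)=\mathbb E\sup_{X\in\mathcal X}\langle G,X\rangle$ is the Gaussian width.

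We use standard facts about nets, Gaussian concentration, Gaussian singular values and the Sudakov–Fernique inequality (Vershynin, 2018), together with three further results.

* **Araki–Yamagami inequality** (1981). For matrices of equal size, $\|(LL')^{1/2}-(\tilde L\tilde L')^{1/2}\|_F\le\sqrt2\|L-\tilde L\|_F$.
* **Concentration on $SO(q)$** (Meckes, 2019, Theorem 5.17). If $f$ is $\ell$-Lipschitz in the Frobenius metric, then $P(|f-\mathbb Ef|>t)\le2e^{-cqt^2/\ell^2}$. The same holds with a median in place of the mean, after changing $c$.
* **Talagrand's comparison** (Vershynin, 2018, Corollary 8.6.3). If a centered process on $\mathcal X$ has increments with sub-Gaussian norm at most $\ell\|X-\tilde X\|_F$, its expected supremum is at most $C\ell\,w(\mathcal X)$.

### 3.1 Upper bounds

The first lemma is a variant of Chevet's inequality. It handles all scales of singular values at once, which avoids a factor $\log p$.

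**Lemma 1.** *Consider a bounded family of triples $(U,B,Q)$ of fixed sizes, where $U$ and $Q$ are frames with $r$ columns and $B$ is positive semidefinite. Then*
$$w(\{UBQ'\})\le\sqrt2\,\big[w(\{UB\})+w(\{QB\})\big].$$

*Proof.* Let $X=UBQ'$ and $L=\binom{UB}{QB}$. Then $(LL')^{1/2}=2^{-1/2}\binom UQB\binom UQ'$, whose off-diagonal blocks are $X/\sqrt2$ and $X'/\sqrt2$. For any two triples, the Araki–Yamagami inequality gives $\|X-\tilde X\|_F\le\sqrt2\|L-\tilde L\|_F$. Apply the Sudakov–Fernique inequality. □

For a matrix $A$ with $p$ rows, let $s(A)$ be the maximum of $\|A'x\|$ over unit vectors $x$ with at most $K+1$ nonzero coordinates. Every row of $N\in\mathcal T_K$ has at most $K+1$ nonzero entries. This fact, and a union bound over supports for a Gaussian $p\times j$ matrix $G$, give
$$\|NA\|_F\le s(A)\|N\|_F,\qquad \mathbb Es(G)\le C(\sqrt j+\sqrt r).\tag{7}$$

**Lemma 2.** *Let $r\le q\le p$, and let $G$ and $\Gamma$ be independent Gaussian matrices of sizes $p\times q$ and $p\times r$. Then $\mathbb E\sup_N\|G'N\Gamma\|_F\le C\sqrt{qr}$.*

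*Proof.* By duality and the singular value decomposition,
$$\|G'N\Gamma\|_F=\sup_{P,D,Q}\langle G,(N\Gamma PD)Q'\rangle .$$
Here $P$ is $r\times r$ orthogonal, $D$ is diagonal with $\|D\|_F\le1$, and $Q$ is a $q\times r$ frame. In the polar decomposition $N\Gamma PD=UB$, we have $\operatorname{tr}B\le\|N\Gamma\|_F\|D\|_F\le s(\Gamma)$. Hence $w(\{QB\})\le2\sqrt q\,s(\Gamma)$.

Let $\Gamma_1,\Gamma_2$ be independent copies of $\Gamma$. Lemma 1, applied conditionally on $\Gamma$, yields
$$\mathbb E\sup_N\|G'N\Gamma\|_F\le\sqrt2\,\mathbb E\sup_{N,P,D}\langle\Gamma_1,N\Gamma PD\rangle+C\sqrt{qr}.$$
The inner product equals $\langle\Gamma,(N\Gamma_1D)P'\rangle$. The same argument, now conditional on $\Gamma_1$, bounds its expected supremum by
$$\sqrt2\,\mathbb E\sup_D\phi(D)+Cr,\qquad\text{where }\phi(D)=\sup_N\langle N,\Gamma_2D\Gamma_1'\rangle.$$

The function $\phi$ is a seminorm. Its supremum is therefore at most twice its maximum over a $1/2$-net of size at most $5^r$. For fixed $D$, it is $s(\Gamma_1)$-Lipschitz in $\Gamma_2$, and its conditional mean given $\Gamma_1$ is $\mathbb Es(\Gamma_2)$-Lipschitz in $\Gamma_1$. Two applications of Gaussian concentration and (7) give
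$$\mathbb E\sup_D\phi(D)\le2\sup_D\mathbb E\phi(D)+Cr.$$

Finally, fix $D$. Each entry $z_{ij}$ of $\Gamma_2D\Gamma_1'$ satisfies $\mathbb Ee^{\pm z_{ij}/2}=\prod_a(1-D_{aa}^2/4)^{-1/2}\le2/\sqrt3$. Since $N$ has at most $K^2+p\le2K^2$ nonzero entries, for every $u>0$,
$$\mathbb E\phi(D)\le\sqrt2Ku+\Big\{\sum_{i,j}\mathbb E(|z_{ij}|-u)_+^2\Big\}^{1/2}\le\sqrt2Ku+Cpe^{-u/4}.$$
For $u=4\log(ep/K)$ this is at most $Cr$. □

**Lemma 3.** *Let $q=p$ or $r\le q\le p/2$. Let $U$ be a uniform $p\times q$ frame, or $U=I$ if $q=p$, and let $\Gamma$ be an independent Gaussian $q\times r$ matrix. Then*
$$\mathbb E\sup_N\,(p/q)\|U'NU\Gamma\|_F\le C\sqrt r.$$

*Proof.* The case $q=p$ follows from (7). Otherwise, let the subscript $[r]$ select the first $r$ columns. Conditioning on $\Gamma$ and using the invariance of $U$ under right rotations gives
$$\mathbb E\sup_N\|U'NU\Gamma\|_F\le\mathbb E\|\Gamma\|\cdot\mathbb E\sup_N\|U'NU_{[r]}\|_F,\qquad \mathbb E\|\Gamma\|\le2\sqrt q.$$
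Realize $U$ through the QR decomposition $G=UT$ of a Gaussian matrix. The triangular factor $T$ is independent of $U$. With probability at least $1/2$, its least singular value is at least $\sqrt p/10$, and then the same holds for its leading $r\times r$ block. Thus
$$\mathbb E\sup_N\|U'NU_{[r]}\|_F\le(200/p)\,\mathbb E\sup_N\|G'NG_{[r]}\|_F .$$
Because $\operatorname{tr}N=0$, the matrix $G'NG_{[r]}$ is centered. Let $\tilde G$ be an independent copy of $G$, and put $G^\pm=(G\pm\tilde G)/\sqrt2$. These two matrices are independent and Gaussian, and
$$G'NG_{[r]}-\tilde G'N\tilde G_{[r]}=(G^+)'NG^-_{[r]}+(G^-)'NG^+_{[r]}.$$
Jensen's inequality and Lemma 2 give $\mathbb E\sup_N\|G'NG_{[r]}\|_F\le C\sqrt{qr}$. Combining the bounds proves the lemma. □

### 3.2 Halving the dimension

We pass from dimension $p$ to dimension $m$ in steps of bounded ratio. The next lemma controls one step.

**Lemma 4.** *Let $q\ge\max(r,3)$. Let $\mathcal A$ be a finite set of symmetric $q\times q$ matrices of Frobenius norm at most $2$, with $\log|\mathcal A|\le Cr^2$. Put $\beta=\mathbb E\max_{A\in\mathcal A}\|A\Gamma\|_F$, where $\Gamma$ is Gaussian of size $q\times r$. Let $R=QDQ'$, where $Q$ is Haar distributed and $D$ is diagonal with $\operatorname{tr}D=0$ and $\|D\|\le3$. Define*
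$$\xi=\max_{A\in\mathcal A}\Big\{|\operatorname{tr}(RA^2)|+\big|\operatorname{tr}(RA|A|)\big|+\Big(|\operatorname{tr}(RARA)|-\frac{18|\operatorname{tr}A|}{\sqrt q}\Big)_+\Big\},\qquad\zeta=\max_{A\in\mathcal A}|\operatorname{tr}(RA)|.$$
*Then $\mathbb E\xi\le C(\beta+\sqrt r)/\sqrt q$ and $\mathbb E\zeta\le Cr/\sqrt q$.*

*Proof.* Taking $Q\in SO(q)$ does not change the law of $R$. For fixed $X$, the variable $\operatorname{tr}(RX)$ is centered, with sub-Gaussian norm at most $C\|X\|_F/\sqrt q$. This gives the bound on $\zeta$.

For $A\in\mathcal A$, let $\Pi$ project onto $r$ eigenvectors with the largest absolute eigenvalues, and put $\bar A=A(I-\Pi)$. Then $\|\bar A\|\le2/\sqrt r$, and
$$A^2=A\Pi A+\bar A^2,\qquad A|A|=A(\Pi\operatorname{sgn}A)A+\bar A|\bar A|,\qquad ARA=A(\Pi R)A+\bar ARA .$$

The first term in each decomposition lies in the symmetric set
$$\mathcal X=\{AMA:\ A\in\mathcal A,\ \operatorname{rank}M\le r,\ \|M\|\le3\}.$$
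Write $X\in\mathcal X$ as $UBP'$, a singular value decomposition with $r$ columns. Both $UB=XP$ and $PB=X'U$ have the form $AZ$ with $\|Z\|_F\le6$. Lemma 1 gives $w(\mathcal X)\le12\sqrt2\beta$. By Talagrand's comparison,
$$\mathbb E\sup_{X\in\mathcal X}|\operatorname{tr}(RX)|\le C\beta/\sqrt q.$$

The remaining traces are $\operatorname{tr}(R\bar A^2)$, $\operatorname{tr}(R\bar A|\bar A|)$ and $\operatorname{tr}(R\bar ARA)$. Each is Lipschitz in $Q$ with constant at most $C\|\bar A\|\|A\|_F\le C/\sqrt r$. Their largest deviation from their means, over $\mathcal A$, therefore has expectation at most $C\sqrt{r/q}$. The first two means are zero.

For the third mean, the map $A\mapsto\mathbb E(RAR)$ commutes with orthogonal conjugation. It sends $I$ to $(\operatorname{tr}D^2/q)I$, and it acts as a scalar $\nu$ on the irreducible space of symmetric matrices with trace zero. Its trace on the space of all symmetric matrices is $\{(\operatorname{tr}D)^2+\operatorname{tr}D^2\}/2=\operatorname{tr}D^2/2$. Hence $0\le\nu\le9/q$, and
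$$|\mathbb E\operatorname{tr}(R\bar ARA)|\le\frac9q|\operatorname{tr}\bar A||\operatorname{tr}A|+\frac{36}q\le\frac{18|\operatorname{tr}A|}{\sqrt q}+\frac{36}q .$$
This proves the bound on $\xi$. □

### 3.3 Proof of Proposition 2

*Step 1: a net and a sequence of compressions.* The set $\mathcal T_K$ is a union of at most $(ep^2/K^2)^{K^2}$ subspaces, each of dimension at most $2K^2$. Let $\mathcal N$ be a union of $1/100$-nets of their unit spheres, with $\log|\mathcal N|\le Cr^2$.

Put $q_0=p$. Choose $q_1\in(p/4,p/2]$ of the form $2^Tm$, and put $q_{t+1}=q_t/2$ for $1\le t\le T$. Thus $q_T=2m$ and $q_{T+1}=m$.

Let $Q_0,\dots,Q_T$ be independent Haar matrices of orders $q_0,\dots,q_T$. Set $U_0=I$, and let $U_{t+1}$ consist of the first $q_{t+1}$ columns of $U_tQ_t$. We may take $V=U_TQ_T$. Define $R_t$ by requiring $I+R_t$ to be $q_t/q_{t+1}$ times the projection onto the first $q_{t+1}$ columns of $Q_t$. Then $R_t$ is of the form in Lemma 4.

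The matrices $N_t=(p/q_t)U_t'NU_t$ satisfy
$$\begin{aligned}\operatorname{tr}N_{t+1}&=\operatorname{tr}N_t+\operatorname{tr}(R_tN_t),\\ \|N_{t+1}\|_F^2&=\|N_t\|_F^2+2\operatorname{tr}(R_tN_t^2)+\operatorname{tr}(R_tN_tR_tN_t).\end{aligned}\tag{8}$$
Conditionally on $U_t$, apply Lemma 4 to $\mathcal A_t=\{0\}\cup\{N_t:N\in\mathcal N,\ \|N_t\|_F\le2\}$, and call the resulting variables $\xi_t$ and $\zeta_t$. By Lemma 3, the sum $\Xi=\sum_{t=0}^T(\xi_t+\zeta_t/\sqrt m)$ satisfies
$$\mathbb E\,\Xi\le C\sum_{t=0}^T\sqrt{r/q_t}\le C\sqrt\theta.$$
For small $\theta$, we have $\Xi\le10^{-4}$ with probability at least $0.9$.

Work on this event. Since $18\sum_{t\le T}\sqrt{m/q_t}<44$, induction in (8) shows that, for all $N\in\mathcal N$ and $t\le T$,
$$|\operatorname{tr}N_t|\le\sum_{u<t}\zeta_u\le\Xi\sqrt m,\qquad\big|\|N_t\|_F^2-1\big|\le\sum_{u<t}\big(2\xi_u+18\,\Xi\sqrt{m/q_u}\big)\le46\,\Xi.$$
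In particular $N_t\in\mathcal A_t$ at every step, as the induction requires.

*Step 2: the signs.* Fix $N\in\mathcal N$. Write $A=N_T$, $R=R_T$, $P_1=(I+R)/2$ and $P_2=(I-R)/2$. Then $B_j(N)$ represents the compression of $2A$ to the range of $P_j$. Hence $\|B_j(N)\|_F\le2.01$ and $|\operatorname{tr}B_j(N)|\le\Xi\sqrt m$. Expanding the projections gives
$$2\operatorname{tr}(AP_1A_+P_1)-2\operatorname{tr}(AP_2A_-P_2)=\tfrac12\big\{\|A\|_F^2+2\operatorname{tr}(RA|A|)+\operatorname{tr}(RARA)\big\}\ge\tfrac12(1-46\,\Xi).$$
Because $P_1A_+P_1$ and $P_2A_-P_2$ are positive semidefinite, the left side is at most
$$\{\|B_1(N)_+\|_F+\|B_2(N)_-\|_F\}\,\|A\|_F.$$
The sum in braces is therefore at least $0.49$.

The maps $B_j$ are linear on each subspace, and taking a positive or negative part is 1-Lipschitz in the Frobenius norm. Passing from the nets to the spheres yields (5) and (6) on all of $\mathcal T_K$, with constants $2.1$, $1/5000$ and $0.44$ in place of $3$, $1/100$ and $1/4$.

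*Step 3: the probability.* The QR argument of Lemma 3, together with (7), gives $\mathbb Es(V)\le C\sqrt{m/p}$. Let $\mathcal G$ be the set of frames that satisfy the improved bounds of Step 2 and $s(V)\le C'\sqrt{m/p}$. For a suitable absolute $C'$, it has probability at least $1/2$.

The distance to $\mathcal G$ is 1-Lipschitz and has median zero. Thus, with probability at least $1-2e^{-c\epsilon^2m}$, there is $\tilde V\in\mathcal G$ with $\|V-\tilde V\|_F\le\epsilon\sqrt{m/p}$. By (7),
$$(p/m)\|V_j'NV_j-\tilde V_j'N\tilde V_j\|_F\le(2C'\epsilon+\epsilon^2)\|N\|_F\qquad(N\in\mathcal T_K).$$
Choose $\epsilon$ so that $2C'\epsilon+\epsilon^2\le1/200$. Then (5) and (6) hold for $V$. □

## 4. PROOF OF PROPOSITION 1

A general matrix $H$ may have a few rows much larger than the others, so Proposition 2 does not apply to it directly. We remove such rows by restricting to eigenvectors that vanish on them. This is the operation of shortening in coding theory, and Proposition 1 is a real analogue of the robustness of random product codes (Kalachev and Panteleev, 2022). Step 2 adapts the sparse representation of a polytope used by Cai and Zhang (2014).

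*Step 1: deleting rows.* Let $\delta$ be a small absolute constant. Choose $\kappa=2^g\in(\delta\mu/2,\delta\mu]$, and put $K=2\kappa$, $m_0=\lfloor m/4\rfloor$ and $C_1=2/\delta$. Then
$$\kappa^2\ge p,\qquad\kappa\log(ep/\kappa)\le\delta\{2+\log(2/\delta)\}\,m.$$

Let $J$ be a set of fewer than $\kappa$ indices. For $j=1,2$, the vectors in the range of $V_j$ that vanish on $J$ form a space of dimension at least $m_0$. Choose a uniform $m_0$-frame in each of these two spaces. Together they form a frame in $\mathbb R^{J^c}$ whose law is rotation invariant, hence uniform.

For small $\delta$, Proposition 2 applies to this frame with parameters $(p-|J|,m_0,K)$. There are at most $(ep/\kappa)^\kappa$ choices of $J$. Decreasing $\delta$ if necessary, its conclusion holds for all of them with probability at least $1-2e^{-c_2m}$. We work on this event.

Suppose that the principal submatrix of $H$ on $J^c$ equals $aI+N+T$. Here $N\in\mathcal T_K$, and $T$ is a sum of members of $\mathcal T_K$ whose Frobenius norms add up to at most $t$. Using the frames for $J$, put
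$$\alpha_1=\lambda_{\max}\{B_1(N+T)\},\qquad\alpha_2=-\lambda_{\min}\{B_2(N+T)\}.$$
These frames lie in the ranges of $V_1$ and $V_2$, so $\alpha_1+\alpha_2\le(p-|J|)\Delta/m_0$. The trace bound in (5) gives $\alpha_j\ge-(\|N\|_F+t)/(100\sqrt{m_0})$. By (5) and (6),
$$\tfrac14\|N\|_F-6t\le\sqrt{m_0}\{(\alpha_1)_++(\alpha_2)_+\}\le\frac{p-|J|}{\sqrt{m_0}}\Delta+\frac{\|N\|_F+t}{50}.$$
The factor $(p-|J|)/\sqrt{m_0}$ is within absolute constant factors of $\gamma/\kappa$. Therefore
$$\gamma\Delta\ge-C\kappa t,\qquad\|N\|_F\le C(t+\gamma\Delta_+/\kappa).\tag{9}$$

*Step 2: decomposing $H$.* Let $h_i=\sum_{j\ne i}|H_{ij}|$, and order the indices so that $h_1\ge\dots\ge h_p$. Define
$$I_l=\{2^l,\dots,2^{l+1}-1\},\quad b_l=h_{2^l}\quad(0\le l<g),\qquad I_g=\{\kappa,\dots,p\},\quad b_g=h/\kappa.$$
*Layer $l$* consists of the off-diagonal positions $(i,j)$ with $\min(i,j)\in I_l$. Its absolute entries sum to at most $2^{l+1}b_l$. Monotonicity gives
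$$h_i\le b_l\quad(i\ge2^l),\qquad\sum_{l=0}^g2^lb_l\le3h.\tag{10}$$

Call an entry in layer $l$ *large* if its absolute value exceeds $b_l/\kappa$. A large entry in row $i$ exceeds $h_i/\kappa$, so each row has at most $\kappa$ of them. Layer $l$ has at most $2^{l+1}\kappa$ of them, so there are at most $4\kappa^2$ in total. Their positions thus form a $K$-admissible set.

Let $T_l$ contain the remaining entries of layer $l$. If $b_l=0$, then $T_l=0$. Otherwise consider the upper triangular array $x_{ij}=\kappa|(T_l)_{ij}|/b_l$, $i<j$. Its entries lie in $[0,1]$, its row and column sums are at most $\kappa$, and its total is at most $2^l\kappa$. These constraints describe flows in a network with integer capacities. Hence $x$ is a convex combination of zero-one arrays that satisfy the same constraints and are supported within the support of $x$.

Restore the signs and scale, and symmetrize. This writes $T_l$ as a convex combination of members of $\mathcal T_K$ that are supported in layer $l$ and have Frobenius norm at most
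$$t_l=b_l\sqrt{2^{l+1}/\kappa}.$$

*Step 3: summing over layers.* For each $l$, delete $J=\{1,\dots,2^l-1\}$. The remaining principal submatrix of $H$ is
$$a_lI+N_l+\sum_{u\ge l}T_u,$$
where $a_l$ is its mean diagonal entry, and $N_l\in\mathcal T_K$ consists of its large entries and its centered diagonal. Thus (9) applies with $t=\sum_{u\ge l}t_u$.

For $l=g$ we have $t=\sqrt2h/\kappa$, and the first inequality in (9) proves (i). The second inequality, a geometric sum and (10) give
$$\Lambda:=\sum_{l=0}^g\sqrt{2^l\kappa}\,\|N_l\|_F\le C\Big(\sum_{u=0}^g\sqrt{2^u\kappa}\,t_u+\gamma\Delta_+\Big)\le C(h+\gamma\Delta_+).\tag{11}$$

Part (ii) is trivial for $k>\kappa$ if $C_2$ is large enough. For $k\le\kappa$, a $k$-admissible set $\Omega$ has at most $2^{l+1}k$ positions in layer $l$. This follows from the row bound when $l<g$, and from $k^2\le2^gk$ when $l=g$. Treating large and remaining entries separately,
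$$\sum_\Omega|H_{ij}|\le\sum_{l=0}^g\Big(\sqrt{2^{l+1}k}\,\|N_l\|_F+\frac{2^{l+1}kb_l}{\kappa}\Big)\le\sqrt{\frac{2k}\kappa}\,\Lambda+\frac{6k}\kappa h.$$
Together with (11), this proves (ii).

Finally, $|I_l|\le2^l\kappa$ for every $l$, because $p\le\kappa^2$. Hence
$$\sum_{i\in I_l}|H_{ii}-a_l|\le\sqrt{2^l\kappa}\,\|N_l\|_F.$$
For $l<g$, the definition of the means gives
$$(p-2^{l+1}+1)(a_{l+1}-a_l)=-\sum_{i\in I_l}(H_{ii}-a_l),$$
and the first factor is at least $p/2$. Thus $p\sum_{l<g}|a_{l+1}-a_l|\le2\Lambda$, and $\sum_i|H_{ii}-a_0|\le3\Lambda$. It follows that $\|H-a_0I\|_1\le h+3\Lambda$, which proves (iii). □

## 5. CONCLUDING REMARKS

For uniformly distributed extreme eigenspaces of dimension $m\ge C\sqrt p\log p$, the convex criterion (2) corrects order $\mu^2$ adversarial entries, with order $\mu$ in any row, where $\mu=m/\log(ep/m)$. Over the class $\mathcal M(V)$ with $2m\le p-2$, no stable estimator tolerates $k$ of larger order, even one that knows the two eigenspaces.

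The results have several limits. The error is measured in the entrywise $L_1$ norm, and we do not obtain sharp Frobenius or spectral bounds. The root mean square entry of $\Sigma$ is at most $\|\Sigma\|/\sqrt p$, so for a well-conditioned matrix Corollary 1 is informative when $n$ is large compared with $p$. Outlying observations that affect all entries must be handled when $S$ is formed, and their remaining effect enters through $W$. The constants have not been optimized. Without noise, the threshold for $k$ is located only between $c_0\mu$ and $2m+2$.

Finally, our analysis uses only the two extreme clusters. Whether Huang and Lee's truncated penalty can exploit interior clusters to correct more outliers remains open.
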